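\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf A Short Proof of Multi-lane Safety Between Rule-Following\\ Human-driven and Automated Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Ma and Kumar proposed rules for a multi-lane road shared by human-driven vehicles (HVs) and intelligent vehicles (IVs). They stated, without proof, that under these rules no HV collides with an IV. We prove this, in their sampled-data model of point vehicles, by one induction: whenever an HV and an IV can meet, the rear one can stop short of the present position of the front one.

We read the rules as requiring that separations are actually attained at the end of each time slot, from all vehicles followed during it, and that an IV finishes a lane change within the time it has budgeted. If either requirement is dropped, the statement is false. The proof uses no single lane theorem and no feasibility argument for the motion planners. It also allows any vehicle to brake fully instead of meeting its rule, provided the stopping points of consecutive IVs stay in order. We show that this proviso is automatic if IVs take account of each other's lane changes from the first slot.
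\end{abstract}

\section{INTRODUCTION}

Automated vehicles will share the road with human drivers for many years. A safety guarantee for this period has to accommodate two quite different kinds of participant. Intelligent vehicles (IVs) communicate, brake hard, and travel in tight platoons. Human-driven vehicles (HVs) brake less hard and attend only to their nearest neighbors.

Liu, Ma and Kumar \cite{LMK} designed such a system, with simple rules for HVs and model predictive control (MPC) for IVs. Their main result, Theorem 4, says that HVs and IVs never collide on a multi-lane road on which both may change lanes. They approach it through two single lane theorems, a theorem on HV lane changes, two lemmas on IV lane changes, and the feasibility results of Kim and Kumar \cite{KK}. Only the theorem on HV lane changes has a printed proof, and it rests on an unproved single lane theorem. The companion paper \cite{LHK} treats intersections. We know of no complete proof of the main result.

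In this paper we give a direct proof. We track one inequality, and only for pairs made up of an HV and an IV. Since nothing has to be proved about other pairs, lane changes need not be added to the system one type at a time. Since full braking preserves the inequality, we never have to show that an MPC remains feasible. This is fortunate, because the constraints of \cite{LMK} can become infeasible. The rules of \cite{LMK} are partly verbal, and at two points the truth of the theorem depends on how they are read. We state our readings as (R1) and (R2) in Section III.

The ingredients are well known. Comparison of stopping points goes back at least to Gipps \cite{G}. Loos, Platzer and Nistor \cite{LPN} verify a highway model using a transitive pairwise invariant, with braking always permitted. Both they and Hilscher et al.\ \cite{HLOR} count a vehicle that is changing lanes as present in two lanes. The principle of keeping one's distance or else braking, with its pairwise induction, is central to \cite{RSS}, and fail-safe braking after cut-ins is studied in \cite{AMP}. These works concern other protocols. Our contribution is the choice of pairs and of induction order that makes these ideas work for the rules of \cite{LMK}. No result of any cited paper is used in the proofs.

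Section II gives the model and two elementary lemmas. Section III states the rules, proves the main theorem, and then treats infeasible constraints. Section IV contains three examples that delimit the result, and Section V concludes.

\section{PAIRWISE SAFETY}

Finitely many vehicles, modeled as points, move along a straight road. In each time slot $[t,t+h]$ a vehicle $c$ has a constant speed $v_t(c)\in[0,v_{max}]$ and a constant turning rate. Its position along the road obeys $\dot x=v\cos\theta$. The heading $\theta$ stays in $[-\pi/2,\pi/2]$, so no vehicle moves backward. Speeds satisfy
\[
-b_c h\le v_t(c)-v_{t-h}(c)\le a_{max}h ,
\]
where $b_c=b^h$ for an HV, $b_c=b^i$ for an IV, and $b^i\ge b^h>0$. These are the quantities $-a^h_{min}$ and $-a^i_{min}$ of \cite{LMK}. A vehicle \emph{brakes fully} if $v_t=\max\{0,v_{t-h}-b_ch\}$, however it steers.

\subsection{Separations and Stopping Points}

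The distances $d_s$ and $D^0_s$ of \cite{LMK} are, in our notation,
\begin{align*}
d^h(v)&:=\frac{v^2}{2b^h}+vh+\frac{b^hh^2}{2},\\
d^i(v)&:=\frac{v^2}{2b^i}+vh+\frac{b^ih^2}{2},\\
D(v,w)&:=d^i(v)-d^i(w)+\frac{b^ih^2}{2}+d_{min},
\end{align*}
with $d_{min}\ge0$. At a sampling time $t$ we say that $r$ \emph{is $d^h$ behind} $f$ if $x_t(f)-x_t(r)\ge d^h(v_{t-h}(r))$. We use the same phrase for $d^i$, and for $D$ with $w=v_{t-h}(f)$.

Put $\varepsilon:=b^hh^2/2$, and define the (padded) \emph{stopping point} of $c$ by
\begin{align*}
S_t(c)&:=x_t(c)+\sigma_c(v_{t-h}(c)),\\
\sigma_c(v)&:=\frac{v^2}{2b_c}+vh+\varepsilon .
\end{align*}
The function $\sigma_c$ is increasing and $\varepsilon\le\sigma_c\le d^h$. For an IV, $d^i-\sigma_c$ is a nonnegative constant. Therefore
\begin{equation}\label{clear}
S(r)\le x(f)
\end{equation}
whenever $r$ is $d^h$ behind $f$, or $r$ is an IV and is $d^i$ behind $f$. The weaker inequality
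\begin{equation}\label{order}
S(r)\le S(f)
\end{equation}
holds in these cases, and also when both are IVs and $r$ is $D$ behind $f$.

\medskip
\noindent\textbf{Lemma 1.} A slot of full braking does not increase $S(c)$, and lowers it by at least $\frac32b_ch^2$ if $v_t(c)>0$. A slot of straight driving ($\theta=0$) lowers $S(c)$ by at most $\frac32b_ch^2$.

\begin{proof}
With $v=v_t(c)$ and $u=v_{t-h}(c)$,
\begin{align*}
S_{t+h}(c)-S_t(c)&\le vh+\sigma_c(v)-\sigma_c(u)\\
&=\sigma_c(v+b_ch)-\sigma_c(u)-\tfrac32b_ch^2,
\end{align*}
with equality for straight driving. Always $u\le v+b_ch$, and $u=v+b_ch$ under full braking with $v>0$. If $v=0$, the first bound is at most $0$.
\end{proof}

\subsection{Safety Between Sampling Times}

The next lemma applies even if both vehicles are steering.

\medskip
\noindent\textbf{Lemma 2.} If $x_t(f)-x_t(r)\ge\varepsilon$ and $r$ is $d^h$ behind $f$ at time $t+h$, then $x(r)<x(f)$ throughout $[t,t+h]$.

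\begin{proof}
Let $x_t(r)=0$, $v=v_t(r)$ and $s\in[0,1]$. The forward velocity $g(s)$ of $f$ at time $t+sh$ is nonnegative and concave, as is the cosine on $[-\pi/2,\pi/2]$. Hence $g(s\tau)\ge sg(\tau)$ for $\tau\in[0,1]$, and so $\int_0^sg\ge s^2\int_0^1g$. It follows that
\begin{align*}
x_{t+sh}(f)&\ge(1-s^2)\,x_t(f)+s^2x_{t+h}(f)\\
&\ge(1-s^2)\,\varepsilon+s^2d^h(v)\\
&=svh+\frac{(sv-b^hh)^2}{2b^h}+s^2vh .
\end{align*}
The last two terms cannot both vanish, and $x_{t+sh}(r)\le svh$.
\end{proof}

\section{MULTI-LANE SAFETY}

In each slot a vehicle is in state \emph{free}, \emph{wait} or \emph{processing}. It \emph{starts} a lane change by passing from wait to processing at a sampling time. Its target lane becomes its current lane when the change is complete. A processing vehicle \emph{occupies} both of these lanes. Any other vehicle drives straight and occupies only its current lane. Two vehicles can collide only if they occupy a common lane and have the same $x$. The \emph{lead} of a vehicle is the nearest one strictly ahead with the same current lane.

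\subsection{Rules and Protocols}

We restate the rules of \cite[Sec.~III]{LMK}, read as follows.

\smallskip
(R1) The vehicles to be followed are determined at the start of a slot. The prescribed separation must actually hold at its end, from whichever of them is then rearmost.

(R2) An IV completes its lane change within the time $T$ that it used in condition (L4) below.
\smallskip

\noindent Reading (R1) expresses the demand in \cite{LMK} that separations be kept at all times, and (R2) is the role given there to $T$. Section IV shows that neither can be dropped. A condition on a nearest vehicle applies to all vehicles tied for nearest. Where \cite{LMK} writes a common $a_{min}$ for brevity, we use that of the rear vehicle.

\medskip
\noindent\textbf{Rules for Motion in a Slot $[t,t+h]$:}

(H) An HV ends the slot $d^h$ behind every vehicle that was ahead of it and whose current lane it occupies.

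(F) Let $r$ be an IV that is not processing. Its yield set $Y$ consists of the vehicles ahead that it regards as changing from or to its lane. Because a turn light counts as a change, $Y$ contains every processing HV ahead that occupies this lane. If $Y=\emptyset$ and the lead of $r$ is an IV, then $r$ ends the slot $D$ behind its lead. Otherwise it ends the slot $d^h$ behind all of $Y$ and all vehicles that were ahead of it with the same current lane.

(M) A processing IV $r$ satisfies
\[
x_t(f)-x_{t+h}(r)\ge d^i(v_t(r))
\]
for every HV $f$, in any lane, that was ahead of it when it started. This is part of the lane change MPC of \cite{LMK}. The other constraints of that MPC are not needed for Theorem 1.

\medskip
\noindent\textbf{Conditions for Starting a Lane Change:}

Here states refer to the slot just ended, and a vehicle level with the starting one counts as both ahead and behind. An HV may start only if:

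(L0) Among the vehicles whose current lane is its target, it is $d^h$ behind the nearest one ahead, and the nearest one behind is $d^h$ behind it.

\noindent An IV $c$, whose current and target lanes form the set $L$, may start only if:

(L1) It is $D$ behind every free IV ahead with current lane in $L$.

(L2) It is $d^i$ behind every HV ahead, in any lane, and every waiting or processing IV ahead with current or target lane in $L$.

(L3) Every IV behind that has current lane in $L$, or is processing with target lane in $L$, is $d^i$ behind $c$.

(L4) Every HV behind, in any lane, is at distance at least $v_{max}T+d^h(v_{max})$ from $c$ along the road.

\medskip
\noindent\textbf{Initial Condition:}

At time $t_0$ no lane change is under way, and vehicles in the same lane have distinct positions. Each vehicle that has a lead is $d^h$ behind it, except that $D$ suffices when both are IVs.

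\subsection{Safety of HVs with Respect to IVs}

Call an execution \emph{compliant} if the initial condition, the starting conditions and (R2) hold, and in every slot every vehicle either meets its rule for motion or brakes fully. We also use the following ordering condition.

\smallskip
(O) At the start of every slot, if an IV $r$ is not processing and its lead $c$ is an IV, then $S(r)\le S(c)$.
\smallskip

\noindent The hypotheses of \cite[Theorem 4]{LMK} give a compliant execution in which the rules are always met. They also give (O), by \eqref{order}, since they keep a free or waiting IV either $D$ or $d^h$ behind its lead at all times. So that theorem, read with (R1) and (R2), is a special case of the next one.

\medskip
\noindent\textbf{Theorem 1.} In a compliant execution satisfying (O), no HV collides with an IV at any real time after $t_0$.

\begin{proof}
Call an HV and an IV \emph{linked} in a slot if they occupy a common lane or the IV is processing. We claim that for every slot $[t,t+h]$ and every linked pair, named $r,f$ so that $x_t(r)\le x_t(f)$:

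\smallskip
(a) $S_t(r)\le x_t(f)$;

(b) $S_{t+h}(r)\le x_{t+h}(f)$, and $x(r)<x(f)$ throughout the slot.
\smallskip

\noindent The theorem follows from (b). We use induction on the slot and, within a slot, on the gap $x_t(f)-x_t(r)$, which takes finitely many values.

\emph{Proof of (a).} If the pair was linked in the previous slot, use (b) for that slot. So suppose that it is newly linked, or that $t=t_0$. If the IV is processing, it starts at $t$, and (L2) or (L4) gives (a).

Otherwise the HV occupies the lane $\ell$ of the IV. A vehicle acquires a lane only by starting a change. So either the HV starts toward $\ell$ at $t$, or $t=t_0$ and $\ell$ is its current lane. By (L0) or the initial condition, \eqref{clear} holds between the HV and its nearest neighbors with current lane $\ell$, on both sides. This gives (a), unless $r$ is an IV further back than the rear neighbor. In that case its lead $c$ has $x_t(r)<x_t(c)<x_t(f)$. If $c$ is an HV, then $r,c$ are linked with a smaller gap, so
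\[
S_t(r)\le x_t(c)<x_t(f).
\]
If $c$ is an IV, then $c,f$ are linked with a smaller gap, so by (O)
\[
S_t(r)\le S_t(c)\le x_t(f).
\]

\emph{Proof of (b).} By (a) the gap at $t$ is at least $\varepsilon$. Since no vehicle moves backward, (b) certainly holds if
\begin{equation}\label{strong}
S_{t+h}(r)\le x_t(f).
\end{equation}
If $r$ brakes fully, \eqref{strong} follows from (a) and Lemma 1. So let $r$ meet its rule.

Suppose the IV of the pair is processing, having started at $t_1$. The pair has been linked ever since, so $r$ was behind $f$ at $t_1$. If $r$ is the IV, (M) gives \eqref{strong}. If $r$ is the HV, (R2) and (L4) give it:
\[
S_{t+h}(r)\le x_{t_1}(r)+v_{max}T+d^h(v_{max})\le x_{t_1}(f)\le x_t(f).
\]

Suppose instead that the IV is not processing, so the HV occupies its lane. If (H) or (F) puts $r$ $d^h$ behind $f$ at $t+h$, then \eqref{clear} and Lemma 2 give (b). The only other possibility is that $r$ is an IV with $Y=\emptyset$ whose lead $c$ is an IV. Then $f$ is not processing, so it has the same current lane as $r$, and $x_t(r)<x_t(c)\le x_t(f)$. The pair $c,f$ is linked with a smaller gap, so by (F) and \eqref{order}
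\[
S_{t+h}(r)\le S_{t+h}(c)\le x_{t+h}(f).
\]
Both $r$ and $f$ drive straight, so their gap is affine in time. It is positive at both ends of the slot, hence throughout.
\end{proof}

This completes the proof of the main theorem. The cost functions and horizons of the MPCs played no part, so platoon maneuvers that change only the cost function are covered.

\subsection{Safety When the Rules Cannot Be Met}

This subsection goes beyond the statement in \cite{LMK}. If a vehicle may be forced to brake without attaining its separation, (O) should be derived and not assumed. We derive it under two conditions on how IVs treat one another.

\smallskip
(A1) In (F), the set $Y$ contains every processing IV ahead that occupies the lane of $r$, from the first slot of its change.

(A2) Rule (M) also requires the following for every IV $f$ ahead that occupies a common lane with $r$. If $f$ is processing, $r$ ends the slot $d^i$ behind it. If not, $r$ ends the slot $D$ or $d^i$ behind it.
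\smallskip

\noindent These are close to the duties between IVs in \cite{LMK}. The sets there use the states of the previous slot, however, so the next theorem concerns a variant of that protocol.

\medskip
\noindent\textbf{Theorem 2.} Under (A1) and (A2), every compliant execution satisfies (O). Hence no HV collides with an IV.

\begin{proof}
Let $r,f$ be distinct IVs occupying a common lane in $[t,t+h]$, with $x_t(r)\le x_t(f)$. We claim that at both ends of the slot
\begin{equation}\label{iv}
x(r)<x(f)\quad\text{and}\quad S(r)\le S(f),
\end{equation}
and that the stronger \eqref{clear} holds if $f$ is processing in the slot. This implies (O). We use the same induction as before.

\emph{Time $t$.} If $f$ starts, its condition (L3) gives \eqref{clear}, except possibly when $r$ starts too. In that case $f$ was waiting, and (L2) for $r$ gives \eqref{clear}. If only $r$ starts, (L2) gives \eqref{clear} unless $f$ was free. Then (L1) orders the stopping points and (L3) excludes equal positions. If neither starts, use the previous slot or, at $t_0$, chain the initial separations along the lane.

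\emph{Time $t+h$.} If $f$ is processing, \eqref{clear} follows from Lemma 1 when $r$ brakes fully, and from (A1) or (A2) when $r$ meets its rule. So let $f$ drive straight. If $v_t(r)\le v_t(f)$, the gap does not shrink, and \eqref{iv} follows because $\sigma_r=\sigma_f$ is increasing. If $v_t(r)>v_t(f)$, then for the same reason it suffices to prove $S_{t+h}(r)\le S_{t+h}(f)$. When $r$ brakes fully this is Lemma 1: $S(r)$ falls by at least $\frac32b^ih^2$, and $S(f)$ by at most that much. When $r$ meets its rule it is \eqref{order}, unless $r$ keeps only the distance $D$ from an IV lead $c\ne f$. Then $c,f$ have a smaller gap, and $S_{t+h}(r)\le S_{t+h}(c)\le S_{t+h}(f)$.
\end{proof}

In this setting no vehicle needs to foresee the speeds that others will choose. It can measure $d^h$ and $d^i$ from the present positions of the vehicles ahead, measure $D$ as if the vehicle ahead braked fully, and itself brake fully if no input passes. Other traffic never forbids full braking. So an IV that can finish its change within $T$ while braking fully can always honor (R2).

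\section{EXAMPLES}

We use the simulation parameters of \cite{LMK}: $h=0.01$\,s, $b^h=6$\,m/s$^2$, $b^i=8$\,m/s$^2$, $a_{max}=4$\,m/s$^2$, $v_{max}=42$\,m/s and $d_{min}=2$\,m.

\smallskip
\noindent\textbf{Reading (R1) is needed.} Suppose an IV checks only the predicted position of the vehicle that is nearest at the start of the slot. Note that $d^h(0)=0.3$\,mm. Put an IV at rest at $0$, and an HV at rest at $0.35$\,mm in the same lane. A second HV, at $0.32$\,mm in the next lane, travels at $40$\,m/s and signals toward their lane. The IV follows this second HV, which will advance about $0.4$\,m. It may therefore choose the speed $a_{max}h$, move $0.4$\,mm, and hit the stationary HV.

\smallskip
\noindent\textbf{Reading (R2) is needed.} Let an IV start a change with an HV far behind in the target lane. Without a deadline, the IV may stop in the path of the HV before completing the change. Its current lane is still the old one, so (H) does not require the HV to slow down.

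\smallskip
\noindent\textbf{The constraints can become infeasible.} Two IVs travel at $20$\,m/s with a gap of $2.5$\,m, which exceeds $D=2.0004$\,m. An HV $1$\,km ahead of them in their lane signals and starts a change into an empty lane. Now $Y\ne\emptyset$, and (F) asks the rear IV for a gap of at least $d^h(19.92)>33$\,m. In one slot the gap can grow by only $1.2$\,mm. Thus \cite[Theorem 4]{LMK} cannot be strengthened to say that its rules can always be met. Theorem 2 covers this situation.

\section{CONCLUDING REMARKS}

Under (R1) and (R2), the multi-lane theorem of \cite{LMK} follows from the single invariant $S(r)\le x(f)$ on linked pairs. With (A1) and (A2) added, safety persists when vehicles answer infeasible constraints by braking fully. Like the original statement, our theorems exclude only collisions between an HV and an IV, and say nothing about liveness. Excluding collisions between two HVs would need a further rule, since (L0) lets two of them enter one lane side by side from opposite sides.

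\end{document}
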